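# Single-copy second laws in asymptotic transformations of weakly coupled channel boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the resource theory of asymmetric distinguishability, two pairs of channels whose environments can be seized are interconvertible at a rate equal to the ratio of the environments' relative entropies. We ask what the environment states determine when the coupling is too weak for them to be seized. We answer this for channels that rotate one of several qubits by a small angle $\theta$, the qubit being drawn from a distribution $p$ or from a strictly positive distribution $q$. We take the number of copies to infinity, with vanishing error for the first channel and no error for the second, and then let $\theta\to0$. If a single copy of $(p,q)$ can be processed into a pair $(p',q')$ with $p'\ne q'$, the conversion rate tends to the infimum of $D_f(p\|q)/D_f(p'\|q')$ over all $f$-divergences. Otherwise it tends to zero, at least as fast as a power of $\theta$. Parallel protocols attain the limit. The converse is strong, and it holds for adaptive protocols and for every equally weak Hamiltonian coupling of the source to a fixed quantum environment whose second state has full rank. It follows that every finite partial order occurs within the asymptotic order of channel boxes, and that no finite family of monotones determines this order, even for three qubits.

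## I. Introduction

Transformations of state boxes simplify greatly when many copies are available. One copy of a pair $(p,q)$ of distributions can be processed into $(p',q')$ if and only if no $f$-divergence increases [1, 2]. With many copies, and with a small error allowed for the first state, this infinite list of "second laws" collapses to one. The optimal rate is $D(p\|q)/D(p'\|q')$, and the same formula holds for quantum states [3–5]. In particular, weak boxes can always be merged into strong ones.

Wang and Wilde [6] extended the theory to channel boxes, which are pairs of channels acted on by a common superchannel. They singled out the environment-parametrized boxes, whose two channels arise from one interaction with two different environment states. When the environment can be seized, meaning recovered by probing the channel [7], the box behaves exactly like its pair of environment states. The rate is then again a ratio of relative entropies.

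We consider the opposite situation. **What do the environment states determine when the interaction is too weak for them to be seized?** An agent can then learn very little about the environment. The agent can still let it act on other systems, so useful conversions remain possible.

For a simple family of dephasing channels, we find that the asymptotic rate at weak coupling is governed by the single-copy theory of the environment states. For example, let $q=q'$ be uniform on a bit. As state boxes, $p=(0.7,0.3)$ converts to $p'=(0.6,0.4)$ at rate about $4.09$, and back at the reciprocal rate. For the corresponding channel boxes, the two rates tend to $2$ and $0$.

Much has been learned about channel boxes since [6]. The distillable distinguishability is the regularized channel relative entropy even for adaptive protocols [8], and it obeys an exponential strong converse [9]. The work closest to ours is that of Gour [10], who showed that the distinguishability cost can be strictly larger, so that the theory is irreversible. His example compares the identity with a mixture of the identity and the unitary $\operatorname{diag}(1,e^{i\theta},e^{-i\theta})$. Our two-qubit boxes contain this example as a special case, and he identified exact trace preservation as the obstruction.

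Irreversibility shows that one number cannot describe a box. It leaves open whether a few numbers can, and it does not give the rate between two channel boxes. We show that no finite list suffices, and we compute limiting rates.

Infinite families of constraints are known for single-copy transformations [11] and for many-copy transformations with zero error [12]. Ours persist with many copies and any fixed error below one. A different conversion problem for channels, in which the reference channels are all the replacer channels, is treated in [13].

## II. Summary of results

1. For the phase boxes of Section III, we determine the asymptotic transformation rate in the weak-coupling limit (Theorem 1). It equals the infimum of the ratios of $f$-divergences when that infimum is at least one, and it equals zero otherwise.

2. The converse holds for any weakly coupled source, including one with a quantum environment, provided that the second environment state has full rank and the target is a phase box of the same coupling strength (Theorem 2). It covers adaptive protocols with any error below one.

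3. Every finite partial order is realized by asymptotic convertibility of phase boxes, and no finite family of monotones is complete (Section V). These statements concern boxes with a fixed, nonzero coupling.

## III. Weakly coupled channel boxes

### A. Couplings and phase boxes

All systems are finite dimensional, and $0<\theta\le1/4$. A *$\theta$-coupling* to an environment $E$ consists of a system $A$ and a Hamiltonian $H_{AE}$ with $\|H\|_\infty\le1/2$. For an operator $\tau$ on $E$, set
$$
\mathcal P_\tau(X):=\operatorname{Tr}_E\big[e^{i\theta H}(X\otimes\tau)e^{-i\theta H}\big].
$$
Two states $\rho,\sigma$ of $E$ give the environment-parametrized box $(\mathcal P_\rho,\mathcal P_\sigma)$.

Our main example acts on $d$ qubits. Let $U_y$ apply $\operatorname{diag}(1,e^{i\theta})$ to qubit $y$. For distributions $p,q$ on $d$ letters, with $q$ strictly positive, define the *phase box*
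$$
\mathsf B_\theta(p,q):=(\Phi_p,\Phi_q),\qquad \Phi_p(X):=\sum_y p_y\,U_yXU_y^\dagger .
$$
It arises from the $\theta$-coupling $H=\sum_y(|1\rangle\langle1|_y-I/2)\otimes|y\rangle\langle y|_E$, with diagonal environment states $p$ and $q$.

### B. Transformation protocols

An $(n,m,\varepsilon)$ *adaptive protocol* from $(\mathcal N,\mathcal M)$ to $(\mathcal K,\mathcal L)$ is a quantum circuit $\Theta$ with $n$ slots and arbitrary memory, such that
$$
\tfrac12\|\Theta(\mathcal N,\dots,\mathcal N)-\mathcal K^{\otimes m}\|_\diamond\le\varepsilon,
\qquad
\Theta(\mathcal M,\dots,\mathcal M)=\mathcal L^{\otimes m}.
$$
It is *parallel* if all slots are called at once.

As in [6], $R^p$ is the supremum of the rates $m/n$ achievable by parallel protocols with vanishing error. The adaptive strong converse rate $\widetilde R^a$ is the infimum of those $R$ such that, for every $\varepsilon<1$ and all large $n$, no adaptive protocol has $m\ge Rn$. Thus $R^p\le\widetilde R^a$.

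A transformation of sequential channel boxes, with any time ordering, gives an adaptive protocol when all its inputs are supplied at the start. Hence $\widetilde R^a$ also bounds the sequential rates of [6].

### C. Comparison of environment states

For $\gamma>0$, the hockey-stick divergence is
$$
E_\gamma(\rho\|\sigma):=\operatorname{Tr}(\rho-\gamma\sigma)_+-(1-\gamma)_+ .
$$
Given a target pair with $p'\neq q'$, define
$$
\lambda:=\inf_{\gamma:\,E_\gamma(p'\|q')>0}\ \frac{E_\gamma(\rho\|\sigma)}{E_\gamma(p'\|q')}<\infty. \tag{1}
$$
Each classical $E_\gamma$ is an $f$-divergence, and each $f$-divergence is a positive mixture of the $E_\gamma$ [2]. For a classical source $(p,q)$, therefore,
$$
\lambda=\inf_f\frac{D_f(p\|q)}{D_f(p'\|q')},
$$
where $f$ ranges over continuous convex functions on $[0,\infty)$ with $f(1)=0$ and $D_f(p'\|q')>0$. By Blackwell's theorem (Appendix A), $\lambda\ge1$ exactly when one stochastic matrix maps $p$ to $p'$ and $q$ to $q'$.

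## IV. Channel box transformation at weak coupling

**Theorem 1.** *Let $(p,q)$ and $(p',q')$ be pairs of distributions on finite alphabets, with $q,q'$ strictly positive and $p'\ne q'$. Consider transformations from $\mathsf B_\theta(p,q)$ to $\mathsf B_\theta(p',q')$.*

1. *If $\lambda\ge1$, then $R^p\ge\lambda$ for every $\theta$, and*
$$\lim_{\theta\to0}R^p=\lim_{\theta\to0}\widetilde R^a=\lambda .$$
2. *If $\lambda<1$, then there is $c>0$ such that $\widetilde R^a\le\theta^c$ for all sufficiently small $\theta$.*

In the second case the decay is no faster than polynomial, provided that $p\ne q$. Indeed, Pinsker's inequality gives $D(\Phi_p\|\Phi_q)=\Omega(\theta^2)$, while exact dilution costs at most $D_{\max}(p'\|q')$ bits per copy [6].

Theorem 1 follows from the protocol in Section IV A and the following converse.

**Theorem 2.** *Fix states $\rho,\sigma$ with $\sigma>0$, fix $(p',q')$ as above, and define $\lambda$ by (1). Let $\mathcal R(\theta)$ be the supremum, over all $\theta$-couplings, of $\widetilde R^a\big((\mathcal P_\rho,\mathcal P_\sigma)\to\mathsf B_\theta(p',q')\big)$. Then*
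$$\limsup_{\theta\to0}\mathcal R(\theta)\le\lambda .$$
*If $\lambda<1$, then there is $c>0$ such that $\mathcal R(\theta)\le\theta^c$ for all sufficiently small $\theta$.*

### A. Achievability

Phase kickback lets us process the hidden letter without reading it.

**Lemma 1.** *For every stochastic matrix $G$, there is a superchannel that maps $\Phi_p$ to $\Phi_{Gp}$ for all $p$.*

**Proof.** By mixing, it suffices to treat a deterministic map $\pi$. Prepare $d$ ancillas in $|0\rangle$, and apply a CNOT from input qubit $\pi(y)$ to ancilla $y$ for every $y$. Send the ancillas through the given channel and undo the CNOTs. When the channel applies $U_y$, this circuit applies $U_{\pi(y)}$. ∎

Suppose that $\lambda\ge1$. Erase the letter with probability $1-1/\lambda$, replacing it by a symbol $\perp$. This divides every $E_\gamma(p\|q)$ by $\lambda$. By Blackwell's theorem, some stochastic matrix $G$ maps the erased pair to $(p',q')$.

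Independently declare each of the $m$ outputs active with probability $1/\lambda$. For an inactive output, apply $U_z$ with $z$ drawn from $G(\cdot|\!\perp)$. For an active output, use one source box and Lemma 1. If more than $n$ outputs are active, serve the excess with a locally implemented $\Phi_q$ in place of a source box.

All calls can be made in parallel. The second channel produced is exactly $\Phi_{q'}^{\otimes m}$. The error in the first is at most the probability of an excess, which vanishes when $m\le(\lambda-\delta)n$ for a fixed $\delta>0$. Hence $R^p\ge\lambda$.

### B. Converse

The main step extracts a test on a single environment system from a family of many-copy protocols.

**Proposition 1.** *Fix states $\rho,\sigma$ with $\sigma>0$, and numbers $0<t<t+\Delta\le1$. Let $\theta_j\to0$, and let $r_j>0$ satisfy $\ln(1+r_j)=o(\ln(1/\theta_j))$. Suppose that for every $j$ there are a $\theta_j$-coupling and an $\varepsilon_j<1$ admitting $(n,m,\varepsilon_j)$ adaptive protocols, with $n\le r_jm$ and $m$ arbitrarily large, from $(\mathcal P_\rho,\mathcal P_\sigma)$ to*
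$$
\mathsf B_{\theta_j}\big((1-t-\Delta,\ t+\Delta),\ (1-t,\ t)\big). \tag{2}
$$
*Then there is an operator $0\le\Lambda\le I$ on $E$ with*
$$\operatorname{Tr}\Lambda\sigma=t,\qquad \operatorname{Tr}\Lambda\rho\ge t+\Delta .$$
*If $r_j=r$ is constant, then $\Lambda$ can be chosen so that its largest and smallest eigenvalues differ by at most $r$.*

The proof is in Appendices B and C. As in the polynomial method [14], we regard the output of the protocol as a polynomial in the environment state, which we allow to be complex. Exactness for the second channel lets us continue the output from small phases to all phases. Weak coupling then forces its exponential growth rate to depend only on the product of the phase and the displacement of the environment state. This growth rate yields a sublinear function, and a supporting linear functional is the test.

**Proof of Theorem 2.** Fix $\gamma$ with $E_\gamma(p'\|q')>0$. The set $S=\{z:p'_z>\gamma q'_z\}$ is nonempty and proper. Put $t=q'(S)$ and $t+\Delta=p'(S)$. Then $\Delta>0$ and
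$$E_\gamma(p'\|q')=t+\Delta-\gamma t-(1-\gamma)_+ .$$
Applying Lemma 1 to the indicator of $S$ turns a protocol with target $\mathsf B_\theta(p',q')$ into one with target (2) and the same parameters.

Suppose that Proposition 1 applies, and let $w$ be the spread of the eigenvalues of $\Lambda$. Write $\Lambda=bI+\Lambda'$, with $0\le b\le1-w$ and $0\le\Lambda'\le wI$. Then
$$
t+\Delta-\gamma t\le\operatorname{Tr}\Lambda(\rho-\gamma\sigma)\le(1-w)(1-\gamma)_++w\operatorname{Tr}(\rho-\gamma\sigma)_+ ,
$$
and so
$$E_\gamma(p'\|q')\le w\,E_\gamma(\rho\|\sigma). \tag{3}$$

If $\limsup\mathcal R(\theta)>1/r$, the proposition applies with $r_j=r$. Then (3) holds with $w\le r$ for every such $\gamma$, so $1/r\le\lambda$. This proves the first claim.

If no bound $\mathcal R(\theta)\le\theta^c$ holds near zero, there are $\theta_j\to0$ with $\mathcal R(\theta_j)>\theta_j^{1/j}$. The proposition applies with $r_j=\theta_j^{-1/j}$. Since $w\le1$, inequality (3) gives $\lambda\ge1$. ∎

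## V. Second laws for asymptotic transformations

We describe classical pairs by their Lorenz curves, recalled in Appendix A. For a positive integer $k$, put $t_i=i/(k+1)$ and $P_i=(t_i,\,2t_i-t_i^2)$ for $1\le i\le k$.

**Corollary 1.** *For every finite partially ordered set and every $\delta>0$, there are phase boxes $\mathsf X_b$, indexed by its elements and having a common $\theta>0$, such that $R^p(\mathsf X_b\to\mathsf X_{b'})\ge1$ if $b\succeq b'$, and $\widetilde R^a(\mathsf X_b\to\mathsf X_{b'})<\delta$ otherwise.*

**Proof.** Label the elements $1,\dots,k$. Assign to $b$ the polygonal curve through $(0,0)$, the points $P_i$ with $i\preceq b$, and $(1,1)$. Since $2t-t^2$ is strictly concave, the curve of $b$ dominates that of $b'$ exactly when $b\succeq b'$. Apply Theorem 1 to the finitely many pairs. ∎

Call a real-valued function $f$ of boxes an *asymptotic monotone* if $R^p(\mathsf X\to\mathsf Y)\ge1$ implies $f(\mathsf X)\ge f(\mathsf Y)$. We assume neither continuity nor additivity.

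**Corollary 2.** *Let $f_1,\dots,f_N$ be asymptotic monotones on the phase boxes with at most three qubits, and let $\delta>0$. There are two such boxes with $f_s(\mathsf X)\ge f_s(\mathsf Y)$ for every $s$ and $\widetilde R^a(\mathsf X\to\mathsf Y)<\delta$.*

**Proof.** Take $k=N+1$. Let $\mathsf Y_i$ be the two-qubit box whose curve has the single vertex $P_i$. Let $\mathsf X_i$ be the three-qubit box with curve
$$
t\mapsto\min\Big\{2t,\ \ t_i^2+2(1-t_i)t-\frac1{2(k+1)^2},\ \ 1\Big\}.
$$
The middle line is a slightly lowered tangent of $2t-t^2$. The curve passes below $P_i$ and above every other $P_l$. For small $\theta$, Theorem 1 therefore gives $R^p(\mathsf X_i\to\mathsf Y_l)\ge1$ for $l\ne i$, and $\widetilde R^a(\mathsf X_i\to\mathsf Y_i)<\delta$.

Suppose that every $i$ has a monotone with $f_s(\mathsf X_i)<f_s(\mathsf Y_i)$. Two indices $i\ne l$ then share the same $s$, which gives the contradiction
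$$f_s(\mathsf X_i)<f_s(\mathsf Y_i)\le f_s(\mathsf X_l)<f_s(\mathsf Y_l)\le f_s(\mathsf X_i).\qquad∎$$

In particular, the transformation rate is not a minimum of finitely many ratios of positive functions of boxes.

## VI. Conclusion

When the environment of a channel box can be seized, only its relative entropy matters asymptotically. For phase boxes at weak coupling, the whole family of $f$-divergences matters. Distinguishability can be spread over more boxes at the rate $\lambda$. If the target exceeds the source in even one $f$-divergence, the rate vanishes with the coupling.

We have not determined the rate at a fixed $\theta$, and our exponent $c$ is not explicit. The converse relies on the exact condition for the second channel and on the small Kraus span of the target. It would be interesting to find the corresponding limit for targets with noncommuting environment states.

## Appendix A: Background

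### 1. Blackwell's theorem

The Lorenz curve of $(p,q)$ is $t\mapsto\max\{p\cdot f:\ q\cdot f=t,\ 0\le f\le1\}$. Every concave, nondecreasing, piecewise linear function from $(0,0)$ to $(1,1)$ with $d$ pieces is the curve of a pair on $d$ letters with $q>0$. The following are equivalent [1, 15]:

- One stochastic matrix maps $(p,q)$ to $(p',q')$.
- The curve of $(p,q)$ dominates that of $(p',q')$.
- $E_\gamma(p\|q)\ge E_\gamma(p'\|q')$ for all $\gamma>0$.

### 2. Plurisubharmonic functions

We count the constant $-\infty$ as plurisubharmonic (psh), and we use these standard facts [16].

**(P1)** If $\varphi$ is psh on $\mathbb C^N$, then for any norm, $\max_{\|T\|\le e^y}\varphi(T)$ is convex in $y$.

**(P2)** *Two-constants theorem.* Let $\mathcal O$ be an open ball of $\mathbb R^N$ inside a bounded domain $\Omega\subset\mathbb C^N$. There is a function $\omega:\Omega\to(0,1]$, bounded away from zero on compact sets and tending to one at each point of $\mathcal O$, with the following property. If $\varphi$ is psh, $\varphi\le B$ on $\Omega$, and $\varphi\le A\le B$ on $\mathcal O$, then $\varphi\le\omega A+(1-\omega)B$.

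**(P3)** If psh functions $\varphi_j$ are locally uniformly bounded above, their *upper limit* $\varphi(P):=\limsup_{j\to\infty,\,P'\to P}\varphi_j(P')$ is psh. It is the decreasing limit of the upper semicontinuous regularizations of $\sup_{j\ge J}\varphi_j$.

**(P4)** A subharmonic function on $\mathbb C\setminus\{0\}$ that is bounded above is constant.

**(P5)** *Phragmén–Lindelöf principle.* Let $\varphi$ be subharmonic on $\mathbb C\setminus\{0\}$. An upper bound on the boundary rays of a quadrant extends to that quadrant if $\varphi(\zeta)\le C(|\zeta|+|\zeta|^{-1})$. An upper bound on the imaginary axis extends to the right half-plane if $\varphi$ is bounded above there.

## Appendix B: A generating function for a protocol

Here the diamond norm is the completely bounded trace norm, which is submultiplicative for arbitrary linear maps. We write $\operatorname{Im}\tau=(\tau-\tau^\dagger)/2i$.

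**Lemma 2.** *For every $\theta$-coupling and every operator $\tau$ of trace one,*
$$\|\mathcal P_\tau\|_\diamond\le1+\theta\|\operatorname{Im}\tau\|_1+\theta^2\|\tau\|_1^2 .$$

**Proof.** Put $H_\tau=\operatorname{Tr}_E[H(I\otimes\tau)]$. Then $\|H_\tau\|_\infty\le\|\tau\|_1/2$ and $\operatorname{Im}H_\tau=H_{\operatorname{Im}\tau}$. By Taylor's formula, $\mathcal P_\tau$ is within $\theta^2\|\tau\|_1/2$ in diamond norm of the map
$$
X\mapsto X+i\theta[H_\tau,X]=(I+i\theta H_\tau)X(I-i\theta H_\tau)-\theta^2H_\tau XH_\tau .
$$
Also, $\|I\pm i\theta H_\tau\|_\infty^2\le1+\theta\|\operatorname{Im}\tau\|_1+\theta^2\|\tau\|_1^2/4$. Add the three contributions and use $\|\tau\|_1\ge1$. ∎

Let $\mathcal T$ be the real space of traceless Hermitian operators on $E$, and let $\mathcal T_{\mathbb C}$ be its complexification. Write $\|T\|$ for the trace norm, and put $T_0=\rho-\sigma$. Unless stated otherwise, $C$ denotes constants that depend only on $\sigma$.

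**Lemma 3.** *Fix $\theta$ and a $\theta$-coupling. To every $(n,m,\varepsilon)$ adaptive protocol with target (2), one can assign a function*
$$
F(x,T)=\sum_u\mu_u(T)\,e^{imux},\qquad x\in\mathbb C,\ T\in\mathcal T_{\mathbb C},
$$
*where $u$ takes $2m+1$ values in $[-t,1-t]$ and each $\mu_u$ is a polynomial, with the following properties.*

*(a) If $x$ is real and $\sigma+T$ is a state, then $|F(x,T)|\le1$.*

*(b) For all $T$, $\ |\mu_u(T)|\le(m+1)\exp(Cn\|T\|^2-mu^2)$.*

*(c) For $x\in[-2\theta,2\theta]$ and all $T$,*
$$|F(x,T)|\le e^{C\theta m}\big(1+\theta\|\operatorname{Im}T\|+\theta^2(1+\|T\|)^2\big)^n .$$

*(d) Along any sequence of such protocols with fixed $\varepsilon$ and $m\to\infty$, and for every $\beta>0$,*
$$\liminf|F(-i\beta/m,T_0)|\ge(1-\varepsilon)e^{\beta\Delta}.$$

**Proof.** *Construction and (a).* Label the target qubits $0,1$, and put $U_z=\bigotimes_jU_{z_j}$ for $z\in\{0,1\}^m$. These operators are linearly independent. Let $\mathcal C_\tau$ be the protocol with $\mathcal P_\tau$ in every slot.

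Regard the $n$ environment systems as additional inputs of the protocol, and take a Stinespring isometry of the resulting channel. The Kraus operators of $\mathcal C_\sigma$ lie in the span of the $U_z$, by exactness. Since $\sigma^{\otimes n}>0$, the isometry therefore has the form $\sum_zU_z\otimes B_z$, where $B_z$ maps $E^n$ to the discarded system. Thus
$$
\mathcal C_\tau(X)=\sum_{z,z'}g_\tau(z,z')\,U_zXU_{z'}^\dagger,\qquad g_\tau(z,z')=\operatorname{Tr}[B_z\tau^{\otimes n}B_{z'}^\dagger].
$$
The matrix $g_\sigma$ is diagonal, with entries $t^{|z|}(1-t)^{m-|z|}$.

The spectrum of $U_0^\dagger U_1$ is $\mathcal Z=\{1,e^{i\theta},e^{-i\theta}\}$. Evaluating the isometry condition on computational basis vectors gives
$$
\sum_{z,z'}\prod_j\Omega_{\zeta_j}(z_j,z'_j)\,B_{z'}^\dagger B_z=I,\qquad
\Omega_\zeta=\begin{pmatrix}1&\bar\zeta\\ \zeta&1\end{pmatrix}, \tag{B1}
$$
for all $\zeta_j\in\mathcal Z$. The left side is real-affine in each $\zeta_j$, and the three points of $\mathcal Z$ are not collinear. Hence (B1) holds for all $\zeta_j\in\mathbb C$.

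The number $s=1-\theta^3$ lies in $(\cos\theta,1)$, so it is interior to $\operatorname{conv}\mathcal Z$. Fix $x_0\in(0,\theta^3]$ such that $se^{ix}\in\operatorname{conv}\mathcal Z$ for $|x|\le2x_0$. Choose two-qubit unit vectors $e_0,e_1$ with $\langle e_0|e_1\rangle=s$, and put $e_z=\bigotimes_je_{z_j}$. Define
$$
A_k=\sum_{|z|=k}|e_z\rangle\otimes B_z,\qquad A(x)=\sum_{k=0}^me^{ikx}A_k,\qquad
\Gamma_\tau(x,x')=\operatorname{Tr}[A(x)\tau^{\otimes n}A(x')^\dagger].
$$
By (B1) with $\zeta_j=se^{ix}$, the operator $A(x)$ is an isometry for every real $x$. In particular, $\|A_k\|_\infty\le1$. For a state $\tau$, the kernel $\Gamma_\tau$ is positive semidefinite with unit diagonal, so $|\Gamma_\tau|\le1$. For real $x$, set
$$
F(x,T)=\frac{e^{-imtx}}{2x_0}\int_{-x_0}^{x_0}\Gamma_{\sigma+T}\big(c+\tfrac x2,\ c-\tfrac x2\big)\,dc .
$$
This has the stated form, with $u=(k+k')/2m-t$, and it satisfies (a).

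*Proof of (b).* The coefficient $\mu_u$ is a sum of at most $m+1$ terms $\operatorname{Tr}[A_k\tau^{\otimes n}A_{k'}^\dagger]$, with $\tau=\sigma+T$ and weights of modulus at most one. In each term, one of $k,k'$ is at distance at least $m|u|$ from $mt$. Suppose that it is $k$, the other case being symmetric. The Cauchy–Schwarz inequality bounds the term by
$$\|A_k(\sigma^{1/2})^{\otimes n}\|_2\ \|\sigma^{-1/2}\tau\|_2^n .$$
The square of the first factor is a binomial probability, at most $e^{-2mu^2}$ by Hoeffding's inequality. Since $\operatorname{Tr}T=0$, we also have $\|\sigma^{-1/2}\tau\|_2^2=1+\|\sigma^{-1/2}T\|_2^2$. This proves (b).

*Proof of (c).* Let $|\alpha|,|\alpha'|\le\theta+\theta^3$. Then
$$\Gamma_\tau(\alpha,\alpha')=\sum_{z,z'}g_\tau(z,z')\prod_jQ(z_j,z'_j),\qquad Q(b,b')=e^{i(\alpha b-\alpha'b')}s^{|b-b'|}.$$
Put $\mathbf v_\zeta=(1,\zeta)^{\mathsf T}$. Each coordinate vector is a combination of the $\mathbf v_\zeta$, $\zeta\in\mathcal Z$, with coefficients of $\ell_1$ norm $O(1/\theta)$. Since $e^{i\alpha}$ is within $O(\theta^2)$ of $\operatorname{conv}\mathcal Z$, the vector $\mathbf v_{e^{i\alpha}}$ has such an expansion of norm $1+O(\theta)$. The entries of $Q-\mathbf v_{e^{i\alpha}}\mathbf v_{e^{i\alpha'}}^\dagger$ have modulus at most $\theta^3$. Consequently,
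$$Q=\sum_{\zeta,\zeta'\in\mathcal Z}b_{\zeta\zeta'}\mathbf v_\zeta\mathbf v_{\zeta'}^\dagger,\qquad\sum|b_{\zeta\zeta'}|\le1+C\theta .$$
Insert this in each of the $m$ factors. Each resulting sum over $z,z'$ is, up to a phase, the scalar by which $\mathcal C_\tau$ multiplies a matrix unit. Therefore
$$|\Gamma_\tau(\alpha,\alpha')|\le(1+C\theta)^m\|\mathcal C_\tau\|_\diamond\le(1+C\theta)^m\|\mathcal P_\tau\|_\diamond^n ,$$
and Lemma 2 gives (c).

*Proof of (d).* By (a) and the range of the frequencies, $|F(y/m,T_0)|\le e^{|\operatorname{Im}y|}$. Every subsequence thus has a further subsequence converging locally uniformly to an entire function $F_\infty(y)$, with $F_\infty(0)=1$. For fixed real $y,y'$, shifting the interval of integration gives
$$
\frac1{2x_0}\int_{-x_0}^{x_0}\Gamma_\rho\big(c+\tfrac ym,\ c+\tfrac{y'}m\big)dc
=e^{it(y-y')}F\big(\tfrac{y-y'}m,T_0\big)+O(1/m). \tag{B2}
$$
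So $F_\infty$ is positive definite. By Bochner's theorem and the growth bound, $F_\infty(y)=\int e^{iuy}d\nu(u)$ for a probability measure $\nu$ on $[-1,1]$. It suffices to show that $\nu(\{\Delta\})\ge1-\varepsilon$.

For $|x|\le2x_0$, choose a unit vector $\psi_x$ with $\langle\psi_x|U_0^\dagger U_1|\psi_x\rangle=se^{ix}$. By equality of Gram matrices, some unitary $S_x$ maps $U_b\psi_x$ to $e^{ibx}e_b$ for $b=0,1$. Fix an integer $L$, take $|c|\le x_0$ and $m$ large, and put $x_l=c+l/m$. Consider this test:

1. Prepare $L^{-1/2}\sum_{l=1}^L|l\rangle\otimes\psi_{x_l}^{\otimes m}$ and apply the channel.
2. Apply $S_{x_l}^{\otimes m}$, controlled on $l$, and discard the qubits.
3. Project onto $L^{-1/2}\sum_le^{i(t+\Delta)l}|l\rangle$.

For $\mathcal C_\rho$, the state before the projection has entries $\Gamma_\rho(x_l,x_{l'})/L$. For the ideal first channel, its entries are
$$\tfrac1L\big(1-t-\Delta+(t+\Delta)e^{i(l-l')/m}\big)^m\ \longrightarrow\ \tfrac1Le^{i(t+\Delta)(l-l')}.$$
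Hence $\mathcal C_\rho$ passes with probability at least $1-\varepsilon-o(1)$, uniformly in $c$. Averaging over $c$ and using (B2), we obtain
$$\int\Big|\frac1L\sum_{l=1}^Le^{il(u-\Delta)}\Big|^2d\nu(u)\ge1-\varepsilon .$$
Let $L\to\infty$. Since $|u-\Delta|<2\pi$ on the support of $\nu$, the integral tends to $\nu(\{\Delta\})$. ∎

## Appendix C: Proof of Proposition 1

### 1. Choice of scales and coefficient bounds

Put $\bar r_j=1+r_j$. Choose $\kappa_j\to\infty$ and $\beta_j\to\infty$ such that
$$
\ln\bar r_j=o(\ln\kappa_j),\qquad \ln\kappa_j=o(\ln(1/\theta_j)),\qquad \ln\frac2{1-\varepsilon_j}=o(\beta_j).
$$
For each $j$, select a protocol with $m$ so large that $a:=2\theta_jm$ satisfies $a\ge\beta_j$ and $(2m+1)^2\le e^a$. By Lemma 3(d), we can also require
$$|F(-i\beta_j/m,T_0)|\ge\tfrac12(1-\varepsilon_j)e^{\beta_j\Delta}. \tag{C1}$$
We now mostly suppress $j$. The symbol $o(1)$ refers to $j\to\infty$.

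The Jacobi–Anger expansion gives
$$
F(\theta(w+w^{-1}),T)=\sum_{K\in\mathbb Z}c_{|K|}(T)w^K,\qquad c_K(T)=i^K\sum_u\mu_u(T)J_K(au),
$$
where $J_K$ is a Bessel function. For $K\ge1$, write $k=K/a$ and define the psh function
$$\varphi_K(T)=\frac1K\ln|c_K(T)|+\ln\frac{2k}e .$$
Recall that $|J_K(au)|\le(a|u|/2)^K/K!\le(e|u|/2k)^K$. For $k\ge\sqrt\kappa$, parts (a), (b), and (c) of Lemma 3 give, respectively,
$$\varphi_K(T)\le1\quad\text{if $\sigma+T$ is a state}, \tag{C2}$$
$$\varphi_K(T)\le C+\tfrac12\ln(\theta k)\quad\text{if }\|T\|^2\le\theta k/\bar r, \tag{C3}$$
$$\frac1K\ln|c_K(T)|\le\frac Ck+\frac rk\min\Big\{1+\|T\|,\ \tfrac12\|\operatorname{Im}T\|+\tfrac\theta2(1+\|T\|)^2\Big\}. \tag{C4}$$
For (C2), the Fourier coefficients $\mu_u$ have modulus at most one. For (C3), use $|u|^Ke^{-mu^2}\le(K/m)^{K/2}$ and $K/m=2\theta k$. For (C4), integrate over $|w|=1$ and use $n/K\le r/(2\theta k)$.

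### 2. Linear growth of the coefficients

We claim that, for large $j$ and uniformly for bounded $T\in\mathcal T_{\mathbb C}$,
$$
e^{\varphi_K(T)}\le
\begin{cases}
C(1+\|T\|),&k\ge\sqrt\kappa,\\
C\|T\|+o(1),&\sqrt\kappa\le k\le\kappa^2 .
\end{cases} \tag{C5}
$$
Let $M(y)=\max_{\|T\|\le e^y}\varphi_K(T)$ and $M_0=\max\{M(0),1\}$.

At $y_+=\ln(k/\bar r)\to\infty$, bound (C4) gives $M(y_+)\le\ln k+C=(1+o(1))y_+$. If $k\le\kappa^2$, then at $y_-=\frac12\ln(\theta k/\bar r)\to-\infty$, bound (C3) gives $M(y_-)\le(1-o(1))y_-$. Both estimates are uniform in $k$. By (P1),
$$M(y)\le M_0+y+o(1)$$
for bounded $y\ge0$. When $k\le\kappa^2$, this also holds for bounded $y\le0$.

In particular, $M(1)\le M_0+2$. Since $\sigma>0$, bound (C2) holds on a fixed real ball about zero. By (P2), there is $\omega>0$, depending only on $\sigma$, with $M(0)\le\omega+(1-\omega)(M_0+2)$. Hence $M_0\le2/\omega$, which proves (C5).

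### 3. The sharp constant at a fixed rate

In this step only, assume that $r_j=r$ is constant, and let constants depend on $r$. We claim that, uniformly for bounded $T\in\mathcal T$ and $\sqrt\kappa\le k\le\kappa^2$,
$$e^{\varphi_K(T)}\le\tfrac r2\|T\|+o(1). \tag{C6}$$
By (C5), we may assume that $S:=r\|T\|/2$ is bounded away from zero. We compare the subharmonic function $g(\zeta)=K^{-1}\ln|c_K(k\zeta T/S)|$ with
$$b(\zeta)=\ln|\zeta|+\operatorname{Re}\sqrt{1-\zeta^2}-\ln\big|1+\sqrt{1-\zeta^2}\big| .$$
With the principal square root, $b$ is harmonic away from zero and the slits $(-\infty,-1]\cup[1,\infty)$. It vanishes on the slits. It equals $|\operatorname{Im}\zeta|+O(1/|\zeta|)$ near infinity, and $\ln(e|\zeta|/2)+O(|\zeta|^2)$ near zero.

Fix a large $Y$. Since $\theta\kappa^2\to0$, bound (C4) gives $g(\zeta)\le|\operatorname{Im}\zeta|+o(1)$ for $|\zeta|\le Y$. On the circle of radius $\zeta_0=\frac r2\sqrt{\theta/(k\bar r)}$, bound (C3) gives $g\le b+C$. The maximum principle on the slit annulus $\zeta_0<|\zeta|<Y$ yields
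$$
g(\zeta)\le b(\zeta)+O(1/Y)+o(1)+C\,\frac{\ln(Y/|\zeta|)}{\ln(Y/\zeta_0)} .
$$
For large $j$, the point $\zeta=S/k$ lies in this domain. There the last term is $o(1)$, because $\ln\kappa=o(\ln(1/\theta))$. Hence $\varphi_K(T)\le\ln S+O(1/Y)+o(1)$. Since $Y$ is arbitrary, (C6) follows.

### 4. The limiting growth rate

Define the psh functions
$$W_j(\xi,T)=\frac1{a\kappa}\ln|F(2\theta\kappa\xi,T)| .$$
Let $\xi$ and $T$ be bounded, and solve $w+w^{-1}=2\kappa\xi$, so that $|w|^{\pm1}\le2\kappa|\xi|+1$. We split the expansion of $F$ into three ranges of $K\ge0$, the negative indices being treated in the same way.

- For $k<\sqrt\kappa$, Lemma 3(c) bounds each term by $\exp O(a\bar r+a\sqrt\kappa\ln\kappa)=e^{o(a\kappa)}$.
- For $\sqrt\kappa\le k\le\kappa^2$, the inequality $(ey/K)^K\le e^y$ bounds each term by $\exp\big(a(\kappa|\xi|+\frac12)e^{\varphi_K(T)}\big)$.
- For $k>\kappa^2$, bound (C5) makes the terms at most $O(1/\kappa)^K$, so their sum is bounded.

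The first two ranges contain $e^{o(a\kappa)}$ terms. By (C5) and (C6), we conclude that, locally uniformly,
$$W_j(\xi,T)\le C|\xi|\,\|T\|+o(1), \tag{C7}$$
$$W_j(\xi,T)\le\tfrac r2|\xi|\,\|T\|+o(1)\quad\text{if $T\in\mathcal T$ and $r_j=r$}. \tag{C8}$$
Put $\chi(y)=\max\{(1-t)y,-ty\}$. Lemma 3(a) and the range of the frequencies also give
$$W_j(\xi,T)\le\chi(\operatorname{Re}(i\xi))\quad\text{if $\sigma+T$ is a state}. \tag{C9}$$

Let $W$ be the upper limit of the $W_j$. It is psh by (P3), and it satisfies $W\le C|\xi|\|T\|$. Apply (P2) in the variable $T$, on small real balls and uniformly for nearby $\xi$. This shows that (C8) passes to $W$ for all $T\in\mathcal T$, and that (C9) passes to $W$ whenever $\sigma+T>0$.

For fixed $(\xi,T)$, the function $\zeta\mapsto W(\zeta\xi,T/\zeta)$ is subharmonic and bounded above on $\mathbb C\setminus\{0\}$. By (P4), it is constant. Thus, for $\xi\ne0$,
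$$W(\xi,T)=V(i\xi T),\qquad V(T):=W(-i,T).$$
The psh function $V$ satisfies $V(T)\le C\|T\|$ on $\mathcal T_{\mathbb C}$, and
$$V(\zeta T)\le\chi(\operatorname{Re}\zeta)\quad\text{for $\zeta\in\mathbb C$ and $\sigma+T>0$}. \tag{C10}$$
In particular, $V\le0$ on $i\mathcal T$. If $r_j=r$, then also $V(T)\le r\|T\|/2$ on $\mathcal T$.

### 5. Sublinearity

This step is a version of the Plancherel–Pólya convexity argument for functions of exponential type; compare [17]. For $T\in\mathcal T$, define
$$h(T)=\limsup_{y\to+\infty,\ \mathcal T\ni T'\to T}\frac{V(yT')}y .$$
This function is upper semicontinuous, positively homogeneous, and at most $C\|T\|$.

Take $T_1,T_2\in\mathcal T$ and real numbers $\alpha_i>h(T_i)$. Consider
$$\zeta\mapsto V(\zeta T_1+\zeta^{-1}T_2)-\alpha_1\operatorname{Re}\zeta-\alpha_2\operatorname{Re}\zeta^{-1}.$$
This function is subharmonic and at most a constant times $|\zeta|+|\zeta|^{-1}$. It is nonpositive on the imaginary axis. By the definition of $h$, it is nonpositive near both ends of the positive real axis, so it is bounded above on that axis.

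By (P5), the function is bounded above in the first and fourth quadrants, and then nonpositive in the right half-plane. Evaluation at $\zeta=1$ gives
$$V(T_1+T_2)\le h(T_1)+h(T_2).$$
Apply this to $yT_1$ and $yT_2'$, with $y\to\infty$ and $T_2'\to T_2$. Upper semicontinuity gives $h(T_1+T_2)\le h(T_1)+h(T_2)$.

The same argument, without the terms involving $T_2$ and $\alpha_2$, shows that
$$V(\zeta T)\le\alpha\operatorname{Re}\zeta\quad\text{if $\operatorname{Re}\zeta\ge0$ and $\alpha>h(T)$}. \tag{C11}$$

### 6. Construction of the test

We first show that $h(T_0)\ge\Delta$. Otherwise, choose $\alpha>h(T_0)$ and $\eta>0$ with $\alpha+2\eta<\Delta$. On the half-disc $|\zeta|\le1$, $\operatorname{Re}\zeta\ge0$, consider the subharmonic function
$$W_j(-i\zeta,T_0)-\alpha\operatorname{Re}\zeta .$$
It is nonpositive on the diameter, by Lemma 3(a). For large $j$ it is at most $\eta$ on the arc, by (C11), compactness, and the definition of the upper limit.

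The harmonic measure of the arc, seen from $\zeta\in(0,1)$, is $\frac4\pi\arctan\zeta\le2\zeta$. Taking $\zeta=\beta_j/(a\kappa)$ gives
$$|F(-i\beta_j/m,T_0)|\le e^{(\alpha+2\eta)\beta_j},$$
which contradicts (C1) for large $j$.

Since $\Delta\le h(T_0)\le h(T)+h(T_0-T)$, the function $h$ is finite everywhere, and so it is sublinear. By the Hahn–Banach theorem, there is a linear functional $\ell\le h$ on $\mathcal T$ with $\ell(T_0)=h(T_0)$. Define a Hermitian operator $\Lambda$ by
$$\operatorname{Tr}\Lambda\tau=t+\ell(\tau-\sigma)\quad\text{for all states }\tau .$$
Then $\operatorname{Tr}\Lambda\sigma=t$ and $\operatorname{Tr}\Lambda\rho\ge t+\Delta$.

For every state $\tau>0$, bound (C10) gives $h(\tau-\sigma)\le1-t$ and $h(\sigma-\tau)\le t$. Hence $0\le\operatorname{Tr}\Lambda\tau\le1$, and so $0\le\Lambda\le I$.

Finally, if $r_j=r$, then for any two states $\tau,\tau'$,
$$\operatorname{Tr}\Lambda(\tau-\tau')\le h(\tau-\tau')\le\tfrac r2\|\tau-\tau'\|_1\le r .$$
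Thus the eigenvalues of $\Lambda$ differ by at most $r$. This completes the proof of Proposition 1. ∎
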